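# A CLASSIFICATION OF THE WEIGHTED GRADIENT FLOWS THAT SORT EIGENVALUES LIKE THE QR ALGORITHM

Claude

*Autonomous unpublished manuscript*

### Abstract

Each invariant Riemannian metric on the flag manifold yields a gradient flow that computes the ordered principal components of a symmetric matrix. We study the flows whose coefficients are sampled from a positive continuous function $\mu(x,y)$, for matrices with distinct eigenvalues, and prove a dichotomy. If $\mu(x,y)$ depends only on the point of $[x,y]$ nearest to a fixed pivot, then in every dimension the equilibria are connected in the Bruhat order, as they are for the $QR$ algorithm. For every other $\mu$, sampled on a uniform grid, and every spectrum that fills an interval finely enough, some orbit *increases* the number of inversions among the eigenvalues. The flow is then structurally unstable and is not topologically equivalent to the Toda flow. Such orbits also occur for its constant-step discretisation, for all time-steps below an explicit bound.

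### 1. Introduction

To find all the principal components of a symmetric matrix $N$ is to find an orthogonal $U$ for which $H=U^\top NU$ is diagonal with decreasing entries. When the eigenvalues are distinct there are $n!$ diagonal forms. A dynamical system that solves the problem has the sorted form as its attractor and the others as unstable equilibria, and its global behaviour is organised by the orbits joining them.

For the classical methods these orbits are well understood. The unshifted $QR$ algorithm is interpolated by the Toda flow [8]. This flow is Morse–Smale and its stable and unstable manifolds are Schubert cells; see Duistermaat *et al.* [10] and Shub and Vasquez [18]. Two diagonal forms are joined by an orbit exactly when they are comparable in the Bruhat order [6]. In particular, every nonconstant orbit reduces the number of inversions.

The Toda flow is one gradient flow among many [3, 7]. Another metric gives Brockett's double-bracket flow [5], and a limiting case gives Oja's flow [16]. Mahony, Helmke and Moore [14] derived Oja's flow from a homogeneous geometry and asked how such systems, and their discretisations, are related to classical algorithms. They compared individual iterates. One may instead compare phase portraits. The equilibria and their indices do not depend on the metric (see [20] for a recent account), so the first place to look for a difference is in the connecting orbits. Bloch and Karp [4] have shown that the Kähler, normal and induced metrics behave differently with respect to total positivity. None of these works determines which metrics respect the Bruhat order.

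In this paper that question is answered for all families of invariant metrics generated by a positive continuous weight function. The Bruhat order is respected in all dimensions precisely for an explicit class of *pivot weights*, which includes the Toda flow and deflation flows with individual rates. For every other weight, sampled on a uniform grid, there are orbits that create inversions whenever the spectrum is simple and sufficiently dense in some interval. For equally spaced spectra the number created is of order $n^2$. This applies to the double-bracket flow and to weights arbitrarily close to the Toda weight. Among weights depending only on the distance between indices, only the Toda weight gives the Toda phase portrait in all dimensions.

The main idea is that a large uncontrolled flow can simulate a small controlled one. Auxiliary eigenvectors, passing rapidly through the columns of $U$, rotate those columns in any prescribed way. Unless the weight is a pivot weight, such rotations can steer the flow against the Bruhat order. The tools borrowed are Krener's accessibility theorem [13] and the estimates of Deng and Schecter [9, 17] for slow–fast systems.

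There are four further sections. Section 2 introduces the flows, states the classification and treats pivot weights. Section 3 solves a control problem on the orthogonal group, and Section 4 turns the solution into an orbit. Section 5 completes the proof and draws the consequences for the $QR$ algorithm and for discrete-time methods.

## 2. Continuous-time gradient flows

A *weight* is a continuous function $\mu(x,y)>0$ on $\{0<x<y<1\}$. Given *nodes* $0<x_1<\dots<x_n<1$, set $m_{ij}=m_{ji}=\mu(x_i,x_j)$ for $i<j$. Let $K$ be the skew-symmetric matrix with $K_{ij}=m_{ij}$ for $i>j$. Without loss of generality $N$ is diagonal. With $\circ$ denoting the entrywise product, consider on $O(n)$ the flow

$$\dot U=U\Omega,\qquad \Omega=K\circ H,\qquad H=U^\top NU. \tag{1}$$

It induces the scaled Toda flow [7]

$$\dot H=[H,K\circ H]. \tag{2}$$

Let $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1>\dots>d_n$. For skew-symmetric $\xi$, the derivative of $\operatorname{tr}(DH)$ in the direction $U\xi$ is $2\sum_{i>j}(d_j-d_i)H_{ij}\xi_{ij}$. Hence (1) is the gradient flow of this weighted Rayleigh quotient for the metric

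$$2\sum_{i>j}\frac{d_j-d_i}{m_{ij}}\,\xi_{ij}^2 .$$

Every $O(n)$-invariant metric on the flag manifold $O(n)/\{\pm1\}^n$ has this form for some positive $m_{ij}$.

The weight $\mu=1$ gives the Toda flow. For $d_i=-x_i$, the weight $y-x$ gives the double-bracket flow $\dot H=[H,[H,D]]$, and $1/(y-x)$ gives the Euclidean metric on the matrices $UDU^\top$.

Two elementary properties are used repeatedly. First, (2) preserves direct sums over any partition of the indices, and each summand follows the flow for its own nodes. Second, the equilibria are the matrices $H=\operatorname{diag}(h_1,\dots,h_n)$, at which (1) has the linearisation

$$\dot\xi_{ij}=m_{ij}(h_i-h_j)\,\xi_{ij},\qquad i>j. \tag{3}$$

Suppose that the eigenvalues of $N$ are distinct. Then every orbit has diagonal limits $H_\mp$ as $t\to\mp\infty$. By (3), the unstable manifold of a diagonal $H$ has dimension

$$\operatorname{inv}(H)=\#\{(i,j): i<j,\ h_i<h_j\}.$$

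Define

$$r_H(x,\nu)=\#\{i: x_i<x,\ h_i>\nu\}.$$

The *Bruhat order* is given by $H\preceq H'$ if $r_H\le r_{H'}$ everywhere. It is generated by exchanges of inverted pairs, and each such exchange reduces $\operatorname{inv}$ [2, Section 2.1].

Call $\mu$ a *pivot weight* if there are $c\in[0,1]$ and a function $f$ such that

$$\mu(x,y)=f(\operatorname{median}\{x,c,y\}).$$

Call a spectrum *$\delta$-dense* if there is an interval $I$ of positive length such that every subinterval of length $\delta|I|$ contains an eigenvalue.

**THEOREM 2.1.** *Let $\mu$ be a weight and let $N$ have distinct eigenvalues.*

(i) *Suppose $\mu$ is a pivot weight. For any nodes, a diagonal form $H'$ can be reached from a diagonal form $H$ by a chain of orbits of (2) if and only if $H\preceq H'$. Every nonconstant orbit has $\operatorname{inv}(H_+)<\operatorname{inv}(H_-)$.*

(ii) *Suppose $\mu$ is not a pivot weight, and take $x_i=i/(n+1)$. There is $\delta>0$, depending only on $\mu$, such that whenever the spectrum of $N$ is $\delta$-dense, some orbit of (2) has $\operatorname{inv}(H_+)>\operatorname{inv}(H_-)$.*

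(iii) *For $\mu$ and the nodes as in (ii), there is $b>0$, depending only on $\mu$, such that for equally spaced eigenvalues and all sufficiently large $n$, some orbit has $\operatorname{inv}(H_+)\ge\operatorname{inv}(H_-)+bn^2$.*

**PROOF OF PART (i).** Partition $H$ and $\Omega$ after the $k$-th index:

$$H=\begin{pmatrix}H_1&R^\top\\R&H_2\end{pmatrix},\qquad \Omega=\begin{pmatrix}\Omega_1&-S^\top\\S&\Omega_2\end{pmatrix}.$$

If $x_k\le c$, then $m_{ij}$ for $i\le k<j$ depends only on $j$. Thus $S=AR$ with $A$ positive diagonal, and

$$\dot H_1=[H_1,\Omega_1]+2R^\top AR.$$

The bracket is removed by an orthogonal change of frame, so the eigenvalues of $H_1$ are nondecreasing. If $x_k>c$, then $m_{ij}$ depends only on $i$. Thus $S=RB$ with $B$ positive diagonal, and

$$\dot H_2=[H_2,\Omega_2]-2RBR^\top,$$

so the eigenvalues of $H_2$ are nonincreasing.

In either case $r_{H_-}(x,\nu)\le r_{H_+}(x,\nu)$ for $x_k<x\le x_{k+1}$. Hence $H_-\preceq H_+$, and $H_-\ne H_+$ on a nonconstant gradient orbit. Conversely, the exchange of any inverted pair is performed by an orbit with a single $2\times2$ summand. ∎

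Parts (ii) and (iii) are proved in Section 5. The starting point is the following lemma.

**LEMMA 2.2.** *If $\mu$ is not a pivot weight, there are points $x,x'<x_*<y,y'$ of $(0,1)$ with*

$$\mu(x',y)\ne\mu(x,y),\qquad \mu(x,y')\ne\mu(x,y). \tag{4}$$

**PROOF.** Let $T_1$ (respectively $T_2$) be the set of $t\in(0,1)$ such that, on $(0,t)\times(t,1)$, the weight is independent of its first (respectively second) argument. If some $x_*$ lies in neither set, choose $x$ with $\mu(x,\cdot)$ nonconstant and $y$ with $\mu(\cdot,y)$ nonconstant on the corresponding rectangle. This gives (4).

Otherwise the relatively closed sets $T_1,T_2$ cover $(0,1)$. If one is empty, $\mu$ is a pivot weight with $c=0$ or $c=1$. If neither is empty, connectedness gives a common point $c$, and $\mu$ is constant on $(0,c)\times(c,1)$.

For $t<c$ in $T_2$, the weight equals this same constant on $(0,t)\times(t,1)$, so $t\in T_1$ also. Thus $(0,c]\subset T_1$, and likewise $[c,1)\subset T_2$. It follows that $\mu$ depends only on $y$ when $y\le c$ and only on $x$ when $x\ge c$. By continuity it is a pivot weight, a contradiction. ∎

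REMARK 2.3. For $c=0$, each column of $U$ ascends the Rayleigh quotient in the orthogonal complement of its predecessors, at its own rate. Oja's flow has $m_{ij}=1$ for $i\le p<j$ and $m_{ij}=0$ otherwise. It is the discontinuous limiting case in which $f$ is the indicator function of the pivot.

## 3. A control system on the orthogonal group

In Sections 3 and 4, $\mu$ is not a pivot weight and points satisfying (4) are fixed. We first allow the flow to be interrupted by rotations of the columns on each side of $x_*$.

For a large integer $p$ choose $2p$ distinct *core nodes*. Those to the left of $x_*$ are $x'$ and $p-1$ nodes within $1/p$ of $x$. Those to the right are $y'$ and $p-1$ nodes within $1/p$ of $y$.

Name the standard basis vectors of $\mathbb R^{2p}$ as $v_0,w_0,f_k,g_k$, for $1\le k<p$. Let $P$ be the orthogonal projection onto

$$E=\operatorname{sp}\{v_0,w_0,g_1,\dots,g_{p-1}\}.$$

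Let $V$ be the vector field (1) on $O(2p)$ for the core nodes and $N=P$, and let $\Phi_\tau$ be its flow. Let $G=SO(p)\times SO(p)$, embedded block-diagonally.

Given an orthonormal basis $v,w,\tilde g_1,\dots,\tilde g_{p-1}$ of $E$ and angles $\theta_k\in(0,\pi/2)$, form the matrix

$$\begin{gathered}U=(v,a_1,\dots,a_{p-1},\,w,b_1,\dots,b_{p-1}),\\ a_k=\cos\theta_k\,f_k+\sin\theta_k\,\tilde g_k,\qquad b_k=-\sin\theta_k\,f_k+\cos\theta_k\,\tilde g_k.\end{gathered} \tag{5}$$

The lower left $p\times p$ block of $U^\top PU$, indexed from $0$, is

$$R=\operatorname{diag}(0,\rho_1,\dots,\rho_{p-1}),\qquad \rho_k=\sin\theta_k\cos\theta_k .$$

By the direct sum property, $V$ moves only the angles. They tend exponentially to $0$ in backward time and to $\pi/2$ in forward time.

Call (5) an *initial frame* if $(v,w)=(v_0,w_0)$ and a *final frame* if $(v,w)=(w_0,-v_0)$, with $\tilde g_k=g_k$ in both cases.

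**LEMMA 3.1.** *For $p$ sufficiently large there are an initial frame $U_0$, a final frame $U_1$, elements $\Theta_0,\dots,\Theta_l\in G$ and times $\tau_1,\dots,\tau_l>0$ such that the recursion*

$$Y_0=U_0\Theta_0,\qquad Y_j=\Phi_{\tau_j}(Y_{j-1})\,\Theta_j \tag{6}$$

*ends at $Y_l=U_1$, and the map $(\Theta,\tau)\mapsto Y_l$ is a submersion at these values.*

**PROOF.** Let $\mathcal F$ consist of the fields $V^\Theta(U)=V(U\Theta)\Theta^\top$ for $\Theta\in G$, together with the fields $U\mapsto U\zeta$ for $\zeta$ in the Lie algebra $\mathfrak g$ of $G$. Any composition of their forward flows has the form (6).

Let $\mathcal A$ be the closure of the set reachable from $U_0$ in this way. By the Trotter product formula, $\mathcal A$ is forward invariant under nonnegative combinations of these fields, including those with piecewise continuous time-dependent coefficients [1, Chapter 8]. Such a combination will be called *admissible*. Since $\zeta(t)$ is unrestricted, only the lower left block of $U^\top\dot U$ is constrained. We refer to this block as the *velocity*.

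*Step 1: admissible velocities.* If $\Theta\in G$ is a signed permutation matrix, then $V^\Theta$ is (1) with the indices of $K$ permuted. Average over the permutations that preserve the two sides and fix the index of $x'$. Then conjugate by an arbitrary element of $G$ and rescale. This construction, and its analogue for $y'$, give admissible fields with velocities

$$R(I+\kappa uu^\top)\qquad\text{and}\qquad(I+\kappa'uu^\top)R \tag{7}$$

for every unit vector $u\in\mathbb R^p$. Here $\kappa,\kappa'>-1$, and as $p\to\infty$,

$$1+\kappa\to\frac{\mu(x',y)}{\mu(x,y)},\qquad 1+\kappa'\to\frac{\mu(x,y')}{\mu(x,y)}.$$

By (4), both $|\kappa|/(2+\kappa)$ and $|\kappa'|/(2+\kappa')$ exceed a constant $\kappa_0>0$ for all large $p$.

*Step 2: reaching a final frame.* Take $u=(e_0\pm e_k)/\sqrt2$. A curve of the form (5) has the first velocity in (7) if

$$\dot\theta_k=(1+\tfrac12\kappa)\rho_k,\qquad \dot v=\omega\tilde g_k,\qquad \dot{\tilde g}_k=-\omega v,\qquad \omega=\pm\tfrac12\kappa\sin\theta_k .$$

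It has the second if

$$\dot\theta_k=(1+\tfrac12\kappa')\rho_k,\qquad \dot{\tilde g}_k=\omega w,\qquad \dot w=-\omega\tilde g_k,\qquad \omega=\pm\tfrac12\kappa'\cos\theta_k .$$

In both cases the other basis vectors of $E$ are fixed, $\dot\theta_j=\rho_j$ for $j\ne k$, and $|\omega|\ge\kappa_0\dot\theta_k$. Starting from $\theta_k=\pi/4$, one can therefore perform in finite time any sequence of rotations in the $(v,\tilde g_k)$ and $(\tilde g_k,w)$ planes whose absolute angles sum to less than $\kappa_0\pi/4$.

For $0<\gamma<\pi/2$ define acute angles by $\tan\phi=\sin\psi=\sqrt{\sin\gamma}$. Multiplication of quaternions gives

$$e^{\phi\mathbf j/2}\,e^{\psi\mathbf i/2}\,e^{-\psi\mathbf j/2}\,e^{-\phi\mathbf i/2}=e^{-\gamma\mathbf k/2}.$$

Thus four of the available rotations turn $(v,w)$ through $\gamma$, in either chosen sense, and restore $\tilde g_k$. Their angles depend smoothly on $\gamma$ and tend to zero with it. Fix $p$ so large that $\gamma=\pi/(2p-2)$ gives $2(\phi+\psi)<\kappa_0\pi/4$.

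Perform this manoeuvre for $k=1,\dots,p-1$ in succession. Choose the angles of $U_0$ so that $\theta_k$ reaches $\pi/4$ just as the $k$-th manoeuvre begins. The result is a final frame $U'$ with $\theta_1>\dots>\theta_{p-1}>\pi/4$. In particular its numbers $\rho_k$ are distinct and positive.

*Step 3: a final frame in the interior of $\mathcal A$.* Let $Z_i$ be the finitely many fields (7) with $u=e_j$ or $u=(e_j\pm e_k)/\sqrt2$, $j<k$. The corresponding matrices $I+\kappa uu^\top$ span the symmetric matrices and sum to a positive multiple of $I$. The same holds for $\kappa'$. Hence some combination $\sum c_iZ_i$ with all $c_i>0$ has velocity $R$, which is that of Oja's flow.

The velocities of the $Z_i$ span $\{RB+AR: A,B\text{ symmetric}\}$. At $U'$ the diagonal entries of $R$ have distinct squares, so this span consists of all matrices with zero $(0,0)$ entry.

Starting at $U'$, follow $\sum c_iZ_i$ for a short time $s>0$. Modulo $G$ only the angles change, so multiplication by some $\Theta\in G$ gives a final frame $U_1$, again with distinct $\rho_k$.

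Now vary $\Theta$, the $c_i$, and the angle $\gamma$ of the last manoeuvre. Varying $\Theta$ gives the directions $\mathfrak g$. The derivatives in the $c_i$, divided by $s$, tend to $Z_i(U')$ as $s\to0$. Varying $\gamma$ gives the missing entry, since $w^\top\partial_\gamma v=\pm1$ at $U'$. For small $s$ the end point map is therefore a submersion, and $\mathcal A$ contains a neighbourhood of $U_1$.

*Step 4: exact reachability.* Near $U_1$, the span of the first $p$ columns and its orthogonal complement each meet $E$ in a line. Let $v$ and $w$ be smooth unit vectors spanning these lines. They represent the kernel and cokernel of $R$. Hence the one-form $w^\top dv$ annihilates the $Z_i$ and the fields $U\zeta$. By the calculation in Step 3, these fields span its kernel at $U_1$.

The exterior derivative of this form is nonzero on that kernel, as is seen from the infinitesimal rotations in the $(v,g_1)$ and $(g_1,w)$ planes. Some bracket therefore leaves the kernel, and the Lie algebra generated by $\mathcal F$ spans the tangent space at $U_1$.

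Under this rank condition, Krener's theorem ([13], [1, Chapter 8]), applied in reversed time, gives the following. Every neighbourhood of $U_1$ contains a nonempty open set of points from which $U_1$ is reached by following finitely many fields of $\mathcal F$ for positive times, with the end point a submersive function of those times.

Take the neighbourhood inside $\mathcal A$. The open set then contains a point exactly reachable from $U_0$. Concatenating the two paths proves the lemma. ∎

## 4. Realising the controls

In this section the multiplications by $\Theta_j$ in (6) are produced by the flow itself, in a larger dimension.

**4.1. Auxiliary columns** Add further nodes and take

$$N_\varepsilon=\varepsilon P\oplus\Lambda,$$

where $\Lambda$ is diagonal with distinct nonzero entries. An *auxiliary column* is a column of $U$ equal, up to sign, to a standard basis vector of the second summand. It is called *positive* or *negative* according to its eigenvalue.

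Prescribing the positions and signs of all auxiliary columns defines a *rest manifold* $C$. The remaining *core columns*, listed in order, identify $C$ with $O(2p)$.

Each $C$ is invariant for every $\varepsilon$, and the field on it is $\varepsilon V_C$ with $V_C$ independent of $\varepsilon$. If the core columns occupy the core nodes then $V_C=V$, and $C$ is called a *home manifold*. For $\varepsilon=0$, equation (3) shows that $C$ is a normally hyperbolic manifold of equilibria.

Two kinds of orbit joining rest manifolds at $\varepsilon=0$ are needed.

A *swap* rotates two adjacent columns with $h_i<h_{i+1}$ through $\pm\pi/2$. It exchanges them and changes the sign of one, which we take to be an auxiliary column. The ordered list of core columns is unchanged.

A *turn* moves a negative auxiliary column past the two core columns that immediately follow it. Number these positions $1,2,3$. The active block of $H$ is $-\lambda zz^\top$, with $\lambda>0$ and $\|z\|=1$. Each row $u^\top$ of the three active columns, including $z^\top$, obeys

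$$\dot u=\lambda(K\circ zz^\top)u.$$

For the motion of $z$, the point $e_1$ is a source and $e_3$ is a sink.

Scale time so that $\lambda m_{13}=1$, and put $a=m_{12}/m_{13}$, $b=m_{23}/m_{13}$. One solution is $z=(\cos\theta,0,\sin\theta)^\top$ with $\dot\theta=\sin\theta\cos\theta$. Its other rows are $e_2$ and $e=(-\sin\theta,0,\cos\theta)^\top$. It rotates the ordered pair of core columns through a right angle.

There are neighbouring solutions with $z_2=s\sin^a\theta\cos^b\theta$ to first order in a parameter $s$, the other components being unchanged to that order. For the row with $u(-\infty)=e_2$, differentiation at $s=0$ gives

$$\frac{d}{dt}\big(e^\top\partial_su\big)=(a+b)\sin^{a+1}\theta\,\cos^{b+1}\theta>0 .$$

Convergence at both ends is exponential, so the final angle of rotation is smooth in $s$, and its derivative is nonzero. Turns therefore realise an open interval of angles, with the angle as a regular parameter.

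**LEMMA 4.1.** *Given $\Theta_0,\dots,\Theta_l\in G$, the additional nodes and $\Lambda$ can be chosen so that there are successive chains of swaps and turns with the following properties.*

(i) *The $j$-th chain joins two home manifolds and multiplies the core columns on the right by $\Theta_j$.*

(ii) *This multiplier is a submersive function, with values in $G$, of the angles of the turns in the chain.*

(iii) *No auxiliary column crosses $x_*$.*

**PROOF.** Consider the $p$ core nodes on one side of $x_*$. On the same side, place $J$ nodes before them carrying negative columns, and $J$ nodes after them carrying positive columns.

A *cycle* has two stages. The last unused negative column moves to the right, through the core columns and then through the unused positive columns. The first unused positive column then moves to the left, through the core columns and the unused negative columns. All moves are swaps, except that the negative column passes one chosen adjacent pair of core columns by a turn.

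After a cycle the core columns are back at the core nodes and the chosen pair has been rotated. The unused auxiliary columns are again adjacent to the core.

Turns involve only the core nodes and the node immediately before them. Fix that node first, so that the available intervals of angles do not depend on $J$. Finite sums from an open interval cover the circle, and rotations of adjacent pairs generate $SO(p)$. Every element of $SO(p)$ is thus a product of cycles.

Every coordinate plane is conjugate to an adjacent one. The product can therefore be lengthened, without changing its value, until its derivatives in the angles span the Lie algebra. Do this on both sides for each $\Theta_j$, and take $J$ at least the total number of cycles. ∎

**LEMMA 4.2.** *Along a swap or turn from $C$ to $C'$, the manifolds $W^u(C)$ and $W^s(C')$ meet transversally.*

**PROOF.** The variational equation for $\delta U=U\xi$ is $\dot\xi=K\circ[H,\xi]-[\Omega,\xi]$. A covector annihilating both tangent spaces gives a skew-symmetric solution of the adjoint equation

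$$\dot\eta=-[\Omega,\eta]-[H,K\circ\eta]$$

that tends to zero as $t\to\pm\infty$. Let $\mathcal I$ be the set of active indices. The equation splits into blocks.

At $C$ the active block has no stable directions. Hence $W^u(C)$ contains all directions within that block, and $\eta_{\mathcal{II}}=0$. An entry with both indices outside $\mathcal I$ satisfies a scalar linear equation with constant coefficient, and so also vanishes.

For $j\notin\mathcal I$, the vector $u=\eta_{\mathcal Ij}$ satisfies

$$\dot u=-\Omega_{\mathcal{II}}u-ABu,\qquad A=H_{\mathcal{II}}-h_jI,\qquad B=\operatorname{diag}(K_{ij})_{i\in\mathcal I}.$$

The indices in $\mathcal I$ are consecutive, so $B$ is definite. Since $\dot A=[A,\Omega_{\mathcal{II}}]$, the component of $u$ in $\ker A$ has constant norm and is therefore zero. With $A^+$ the pseudo-inverse,

$$\frac{d}{dt}\,u^\top A^+u=-2u^\top Bu .$$

Integration over $\mathbb R$ gives $u=0$. ∎

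**4.2. Joining the pieces** We recall the facts needed about slow–fast systems.

For small $\varepsilon$, the stable and unstable manifolds of a rest manifold $C$, and their fibres over points of $C$, depend on $\varepsilon$ with any prescribed finite smoothness [11]. Near a compact orbit segment of $V_C$ there are coordinates $(z_s,z_u,z_c)$, with $z_c$ a coordinate on $C$, in which the stable fibres are $\{z_u=0,\ z_c=\text{const}\}$ and the unstable fibres are $\{z_s=0,\ z_c=\text{const}\}$.

Let $\Phi^C$ be the flow of $V_C$. Deng's lemma [9], as extended by Schecter [17], gives the following. Let $a,b$ be small, let $c$ be near the start of the segment, and let $\tau$ be near its duration, assumed positive. For small $\varepsilon>0$ there is an orbit with

$$z_s(0)=a,\qquad z_c(0)=c,\qquad z_u(\tau/\varepsilon)=b.$$

The quantities

$$z_u(0),\qquad z_s(\tau/\varepsilon),\qquad z_c(\tau/\varepsilon)-\Phi^C_\tau(c) \tag{8}$$

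are exponentially small in $1/\varepsilon$, as are their first derivatives in $(a,b,c,\tau)$.

**THEOREM 4.3.** *Suppose $\mu$ is not a pivot weight. There exist a dimension $n_1$, nodes different from $x_*$, a diagonal $N$ with distinct entries, a number $\nu$ outside its spectrum, and signed permutation matrices $U_\pm$ with the following properties.*

(i) *The matrices $H_\pm=U_\pm^\top NU_\pm$ satisfy $r_{H_+}(x_*,\nu)=r_{H_-}(x_*,\nu)-1$.*

(ii) *Every diffeomorphism of $O(n_1)$ that fixes $U_\pm$ and is sufficiently $C^1$-close to the time-one map of (1) has an orbit from $U_-$ to $U_+$.*

**PROOF.** Apply Lemma 4.1 to the data of Lemma 3.1. This gives rest manifolds $C_0,\dots,C_L$, with $C_0$ and $C_L$ home manifolds, and a swap or turn from each $C_{j-1}$ to $C_j$.

Choose a point on that orbit. By Lemma 4.2, the set $M_j=W^u(C_{j-1})\cap W^s(C_j)$ is a manifold near the chosen point. Let $\pi^-$ and $\pi^+$ denote the backward and forward limit maps at $\varepsilon=0$. Consider the equations

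$$\begin{gathered}\pi^-(q_1)=U_0,\qquad \pi^+(q_L)=U_1,\\ \pi^-(q_{j+1})=\Phi^{C_j}_{t_j}\big(\pi^+(q_j)\big),\qquad 1\le j<L,\end{gathered} \tag{9}$$

in the unknowns $q_j\in M_j$ and $t_j\in\mathbb R$. They have a solution in which the $t_j$ between successive chains are $\tau_1,\dots,\tau_l$ and all other $t_j$ vanish.

At $\varepsilon=0$ the flow commutes with the left action of $O(2p)$. The starting frame of each swap or turn can thus be varied freely, as can the angle of each turn. Solving all but the equation $\pi^+(q_L)=U_1$ successively reduces that equation to $Y_l=U_1$.

By Lemmas 3.1 and 4.1, the linearisation of (9) is therefore surjective, even with the vanishing $t_j$ held fixed. The implicit function theorem gives a nearby solution with surjective linearisation and all $t_j>0$.

For $\varepsilon>0$ let the $q_j$ range over neighbourhoods in the whole group. Require that $q_1$ lie in the unstable fibre of $U_0$, that $q_L$ lie in the stable fibre of $U_1$, and that $q_{j+1}$ be the image of $q_j$ after time $2T+t_j/\varepsilon$. Here $T$ is fixed, and large enough to carry $q_j$ forwards and $q_{j+1}$ backwards into the coordinate neighbourhood of $C_j$.

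By (8), the last requirement holds on a parametrised manifold of triples $(q_j,q_{j+1},t_j)$ which converges in $C^1$, as $\varepsilon\to0$, to

$$\big\{q_j\in W^s(C_j),\quad q_{j+1}\in W^u(C_j),\quad \pi^-(q_{j+1})=\Phi^{C_j}_{t_j}(\pi^+(q_j))\big\}.$$

The limiting requirements meet transversally. Indeed, the conditions $q_j\in W^u(C_{j-1})$ and $q_j\in W^s(C_j)$ are independent by Lemma 4.2, and on their solution set the remaining conditions are (9).

There is consequently a transversal solution for small $\varepsilon>0$. Fix such an $\varepsilon$. On eliminating $q_2,\dots,q_L$, one finds that the orbits issuing from the unstable fibre of $U_0$ meet the stable fibre of $U_1$ transversally.

Let $U_-\in C_0$ be the backward limit of $U_0$, and $U_+\in C_L$ the forward limit of $U_1$. By (5) these are signed permutation matrices, and they are approached exponentially. The orbits just mentioned therefore lie in the strong unstable manifold of $U_-$, associated with the positive eigenvalues in (3). Likewise the stable fibre of $U_1$ lies in the strong stable manifold of $U_+$. These two strong manifolds thus have a transversal intersection.

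Compact parts of strong stable and unstable manifolds of a fixed point vary continuously in $C^1$ with the diffeomorphism [12, Section 5]. Hence a connecting orbit exists for all diffeomorphisms that fix $U_\pm$ and lie in a $C^1$-neighbourhood of the time-one map.

Signed permutation matrices are equilibria for every diagonal $N$. We may therefore perturb $N_\varepsilon$ to a diagonal $N$ with distinct entries, retaining (ii), so that $v_0$ has the largest of the $2p$ core eigenvalues. Choose $\nu$ outside the spectrum, separating this eigenvalue from the other core eigenvalues.

The column $\pm v_0$ lies to the left of $x_*$ in $U_-$ and to the right in $U_+$. Every auxiliary column stays on its own side. This proves (i). ∎

## 5. Comparison with classical algorithms

Theorem 4.3 gives one robust violation of the Bruhat order, which we call the *model orbit*. In this section it is embedded in larger problems and the result is compared with the $QR$ algorithm.

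**5.1. Counting inversions**

**PROOF OF THEOREM 2.1 (ii) AND (iii).** Choose disjoint open intervals about the model nodes and $x_*$, all contained in $(2\beta,1)$ for some $\beta>0$. Choose disjoint open intervals about the model eigenvalues and $\nu$. By Theorem 4.3 and the continuity of $\mu$, they can be made so small that the model orbit exists for every selection of nodes and eigenvalues from the respective intervals.

Adjoin to this orbit a constant $1\times1$ summand with node $x$ and eigenvalue $h$. The number of inversions it forms with the model is

$$\#\{i:x_i<x\}+\#\{i:h_i>h\}-2r_H(x,h),$$

where $i$ and $H$ refer to the model. If $x$ and $h$ lie in the intervals about $x_*$ and $\nu$, this number increases by $2$ along the orbit. Call such a summand a *marker*. If $x<2\beta$, or if $h$ lies outside the convex hull of the model spectrum, the number does not change.

Let $I$ be the interval in which the spectrum of $N$ is $\delta$-dense. Fix an integer $Q\ge1/\beta$ and divide $I$ into $Q$ equal open parts. One part, $I'$, contains at most $\beta n$ eigenvalues.

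Map the model spectral intervals into $I'$ by an increasing affine map whose slope is a fixed multiple of $|I'|$. Such a change of spectrum only rescales time. For $\delta$ small enough, and hence $n$ large, each image interval contains at least $n_1^2$ eigenvalues and each node interval at least $n_1^2$ nodes. Moreover at least $\beta n$ nodes lie below $2\beta$.

Form the direct sum of one model orbit and $n_1^2$ markers. Place the unused eigenvalues in $I'$ at nodes below $2\beta$, and the other eigenvalues at the remaining nodes. This is an orbit of (2) with

$$\operatorname{inv}(H_+)-\operatorname{inv}(H_-)\ge2n_1^2-\binom{n_1}{2}>0 ,$$

which proves (ii).

For equally spaced eigenvalues take $I$ to be their convex hull. For large $n$, each interval then contains at least $b_1n$ points, where $b_1>0$ is fixed. Use $J$ model orbits and $\lfloor b_1n\rfloor$ markers. The increase is at least

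$$2J\lfloor b_1n\rfloor-(Jn_1)^2 .$$

Taking $J=\lfloor b_1n/n_1^2\rfloor$ proves (iii). ∎

**5.2. The Toda flow**

**COROLLARY 5.1.** *Take the nodes $x_i=i/(n+1)$.*

(i) *Under the hypotheses of Theorem 2.1 (ii), the flow (2) on the isospectral manifold is not topologically equivalent to any Morse–Smale flow. It is not structurally stable and is not equivalent to the Toda flow.*

(ii) *Let $\mu(x,y)=\varphi(y-x)$, with $\varphi$ positive and continuous. The flow (2) is topologically equivalent to the Toda flow for all $n$ and all $N$ with distinct eigenvalues if and only if $\varphi$ is constant.*

**PROOF.** In a Morse–Smale flow, such as the Toda flow, the dimension of the unstable manifold decreases along every orbit joining two distinct equilibria. Topological equivalence preserves these dimensions, so Theorem 2.1 (ii) excludes an equivalence. Our gradient field can be $C^1$-approximated by Morse–Smale fields [19], so it is not structurally stable.

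For (ii), a pivot weight is independent of one of its arguments on $(0,\frac12)\times(\frac12,1)$. For $\varphi(y-x)$ this makes $\varphi$ locally constant on $(0,1)$, and hence constant. Part (i) applies to every other $\varphi$, while a constant $\varphi$ gives the Toda flow with time rescaled. ∎

For example, part (i) applies to the double-bracket flow with $D=\operatorname{diag}(n,\dots,1)$. By the semicircle law, a Gaussian symmetric matrix $N$ satisfies its hypotheses with probability tending to one as $n\to\infty$.

**5.3. Discrete-time algorithms** The exponential discretisation used in [14, 15], applied to (2), is

$$H_{k+1}=e^{-\alpha K\circ H_k}\,H_k\,e^{\alpha K\circ H_k}. \tag{10}$$

Let $\Delta$ be the difference between the largest and smallest eigenvalues of $N$.

**THEOREM 5.2.** *Suppose $\mu$ is not a pivot weight and $x_i=i/(n+1)$. There is $\delta>0$, depending only on $\mu$, such that the following holds whenever $N$ has a simple $\delta$-dense spectrum and*

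$$0<\alpha<\big(\Delta\max_{i\ne j}m_{ij}\big)^{-1}.$$

*The iteration (10) has a doubly infinite orbit with diagonal limits satisfying $\operatorname{inv}(H_+)>\operatorname{inv}(H_-)$. It is not topologically conjugate to the unshifted $QR$ iteration on the isospectral manifold of any positive definite matrix with distinct eigenvalues.*

**PROOF.** The iteration preserves direct sums and lifts to $U\mapsto Ue^{\alpha K\circ H}$, which fixes the signed permutation matrices.

Consider the model with a small time-step $\alpha'$. The $\lceil1/\alpha'\rceil$-th iterate converges in $C^1$ to the time-one map of (1) as $\alpha'\to0$, locally uniformly in the nodes and eigenvalues. After shrinking the intervals of Subsection 5.1, Theorem 4.3 gives a discrete model orbit for all $\alpha'$ below a fixed bound.

In the embedding of Subsection 5.1, the effective time-step $\alpha'$ is $\alpha$ times the slope of the affine map. That slope is a fixed multiple of $|I|/Q$. For small $\delta$ we have $|I|\le2\Delta$, and $\max m_{ij}$ is bounded below in terms of the model weights. Hence $\alpha'$ is at most a constant times $1/Q$. Choose $Q$ large and then $\delta$ small. The construction of Subsection 5.1 gives the required orbit.

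At a diagonal matrix the multipliers of (10) are $1+\alpha m_{ij}(h_i-h_j)$, for $i>j$. They lie in $(0,2)\setminus\{1\}$, so the local unstable manifold has dimension $\operatorname{inv}(H)$.

A $QR$ step on a positive definite matrix is the time-one Toda map on its logarithm [8]. By Theorem 2.1 (i), the unstable dimension decreases along all its nonconstant orbits. A conjugacy is therefore impossible. ∎

REMARK 5.3. The orbits that increase inversions lie in stable manifolds of saddle points. For every weight, almost all solutions of (2) still converge to the sorted diagonal form. The proof gives no numerical value for $\delta$.

REMARK 5.4. For nonconstant pivot weights, Theorem 2.1 determines the order in which the equilibria are connected. Whether these flows are always Morse–Smale is not decided here.
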